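\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}

\newcommand{\Prec}{\mathrm{Prc}}
\newcommand{\BG}{\mathrm{BG}}
\newcommand{\SHP}{\mathrm{SHP}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\vw}{\boldsymbol{w}}

\title{On the Recovery Rate Guaranteed by the Shapley Value\\ in Bankruptcy Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what fraction of a claim the Shapley value of a bankruptcy game is
certain to repay when the estate covers a fraction $\alpha$ of the total claim.
We show that the infimum $g(\alpha)$ of this recovery rate, over all numbers of
players and all claims, equals $\min\{2\alpha^2,1/3\}$ for $\alpha<1/2$.
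At $\alpha=1/2$ it jumps to the known value $1/2$.
We also find the infimum over games in which no claim exceeds the estate.
In these games every award is within a factor two of the proportional award,
and the factor is best possible in both directions.
The function $g$ yields a complexity classification.
For fixed rational $\alpha,\rho\in(0,1)$, consider deciding whether a given
player recovers less than a fraction $\rho$ of the claim, in a game whose estate
covers at least a fraction $\alpha$ of the total claim.
This problem is trivial if $\rho\le g(\alpha)$, NP-complete if
$\alpha<\rho=1/2$, and PP-complete in all other cases.
Finally, we show that $O(\alpha^{-1}\varepsilon^{-2}\log(2/\delta))$ random
permutations estimate a given player's award to relative error $\varepsilon$ with
probability $1-\delta$, whatever the number of players.
\end{abstract}

\section{Introduction}

In a bankruptcy problem, an estate $E$ is shared among $n$ creditors whose claims
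$w_1,\dots,w_n$ add up to an amount $W>E$.
A creditor usually measures the outcome by the \emph{recovery rate}, that is, the
award divided by the claim.
Under the proportional rule this rate is the \emph{coverage} $\alpha=E/W$, so it
can be read off the debtor's balance sheet.

O'Neill~\cite{oneill} associated a cooperative game, the \textbf{bankruptcy game},
with each such problem; see also~\cite{aumann,thomson}.
Its Shapley value $\phi$ is the expected outcome when the creditors arrive in
random order and are paid until the money runs out.
The recovery rate $\phi_i/w_i$ now depends on how the rest of the debt is divided
among the other creditors, and it is hard to compute~\cite{aziz}.

Yamazaki and Matsui~\cite{ym} recently studied the computation of $\phi$, and the
rate $1/2$ has a special role in their work.
They show that every player recovers exactly one half when $\alpha=1/2$, and hence
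at least one half when $\alpha\ge 1/2$.
They also show that, with $\alpha$ just below $1/2$, it is NP-complete to decide
whether a given player recovers less than one half.
For $\alpha<1/2$, their analysis of Monte Carlo sampling uses the bound
$\phi_i\ge\min\{w_i,E\}/n$, which vanishes as $n$ grows.
This suggests two questions.
\emph{What recovery rate is guaranteed when the estate covers less than half of the
debt? And what happens to the NP-complete problem when $1/2$ is replaced by another
rate?}

This paper answers both questions. Its contributions are as follows.
\begin{enumerate}
\item
We prove that the infimum of $\phi_i/w_i$ over all games with coverage
$\alpha<1/2$ is $\min\{2\alpha^2,1/3\}$.
Thus a coverage of $41\%$ guarantees every creditor one third of the claim, and a
coverage of $49.9\%$ guarantees no more.
If no claim exceeds the estate, the infimum is
$\min\{\alpha/(2-2\alpha),1/3\}$ (Section~\ref{sec:guarantee}).
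\item
We show that $\alpha/2\le\phi_i/w_i\le2\alpha$ whenever no claim exceeds the estate,
and that both constants are sharp.
We also show that, by splitting a claim into many parts, a creditor can secure a
rate arbitrarily close to $1/\lceil1/\alpha\rceil$, and that no higher rate can be
secured in all games (Section~\ref{sec:prop}).
\item
We classify the problem ``given a game with $E\ge\alpha W$, is $\phi_i<\rho w_i$?''
for all fixed rational $\alpha,\rho\in(0,1)$.
It is trivial when $\rho$ is at most the guaranteed rate.
Above that rate it is PP-complete, except at $\rho=1/2$, where it is NP-complete
(Section~\ref{sec:hard}).
\item
We replace the factor $n^2$ in the sample size of the Monte Carlo method
of~\cite{ym} by $O(\min\{n,1/\alpha\})$ (Section~\ref{sec:mc}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

Here we fix notation and collect the standard facts that we use.
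We write $u^+=\max\{0,u\}$.

\subsection*{Bankruptcy Game}

\begin{Definition}[Bankruptcy game]
Let $N=\{1,\dots,n\}$ with $n\ge2$, and let $\vw=(w_1,\dots,w_n)$ be a vector of
positive rational claims. Put $w(S)=\sum_{j\in S}w_j$ and $W=w(N)$.
For a rational estate $E$ with $0<E<W$, the game $\BG[E;\vw]$ has the
characteristic function
\[
 v(S)=\bigl(E-w(N\setminus S)\bigr)^+\qquad(\forall S\subseteq N).
\]
Its \emph{coverage} is $E/W$.
We call the game \emph{truncated} if $w_j\le E$ for all $j\in N$.
\end{Definition}

Replacing each $w_j$ by $\min\{w_j,E\}$ gives a truncated game with the same
characteristic function.

\subsection*{Shapley Value}

\begin{Definition}[Shapley value \cite{shapley}]
Let $\pi$ be a uniformly random permutation of $N$, and let $\Prec(\pi,i)$ be the
set of players before $i$ in $\pi$.
The Shapley value is the vector $\phi$ given by
$\phi_i=\Exp\bigl[v(\Prec(\pi,i)\cup\{i\})-v(\Prec(\pi,i))\bigr]$.
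\end{Definition}

Whenever a player $i$ is fixed, we write
\[
 x=w_i,\qquad T=W-x,\qquad X=w(\Prec(\pi,i)),\qquad F(t)=\Pr[X\le t].
\]
We also write $P_E(u)=\min\{x,(E-u)^+\}$ for the amount paid to $i$ after claims
of total size $u$ have been presented.
The marginal contribution of $i$ in $\pi$ is $P_E(T-X)$.
Reversing $\pi$ exchanges $X$ and $T-X$, so we obtain O'Neill's random arrival
formula
\begin{equation}\label{eq:phi}
 \phi_i=\Exp[P_E(X)]=\int_{E-x}^{E}F(t)\,dt .
\end{equation}
Thus the recovery rate is the mean of $F$ over $[E-x,E]$.

We use two descriptions of the random set $\Prec(\pi,i)$.
\begin{itemize}
\item[(D1)] Order the other $n-1$ players at random and take the first $k$ of them,
where $k$ is independent of the order and uniform on $\{0,\dots,n-1\}$.
\item[(D2)] Draw $p$ uniformly from $[0,1]$, and then take each of the other
players independently with probability $p$ (Owen~\cite{owen}).
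\end{itemize}
We write $\Pr_p$ and $\Exp_p$ for probability and expectation given $p$.

The next lemma is the self-duality of the rule. Its second part is
in~\cite[Sections 3 and 6]{ym}.

\begin{Lemma}\label{lem:dual}
{\rm(1)} The Shapley values of $\BG[E;\vw]$ and $\BG[W-E;\vw]$ add up to $\vw$.

\noindent
{\rm(2)} If $E\ge W/2$, then $\phi_i\ge x/2$.
If $E\le W/2$, then $P_E(X)+P_E(T-X)\le x$ for every permutation.
\end{Lemma}

\begin{proof}
Since $(W-E)-(T-X)=x-(E-X)$, we have $P_E(X)+P_{W-E}(T-X)=x$.
Taking expectations gives (1).
Part (2) follows from the same identity, because $P_E$ is non-decreasing in $E$.
\end{proof}

We now describe the closest earlier work.
The lower bound $\min\{w_i,E\}/n$ is the securement property of Moreno-Ternero and
Villar~\cite{mtv}.
Chun and Thomson~\cite{chun} showed that the random arrival rule tends to the
proportional rule when a problem is replicated.
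Neyman~\cite{neyman} proved a renewal theorem for sampling without replacement,
which gives asymptotic proportionality in voting games with small weights.
These are limit theorems, whereas we consider the worst case over all games.
Worst-case ratios of power to weight in voting games were studied by Gafni, Lavi
and Tennenholtz~\cite{gafni}.
They bound by two the ratio for the aggregate Shapley--Shubik power of the players
with more than one vote.
They also show that this ratio has no positive lower bound, and that the ratio for
a single player has no upper bound.
Section~\ref{sec:prop} shows that truncated bankruptcy games admit both bounds for
every player.
As for complexity, Aziz~\cite{aziz} proved that computing $\phi$ is \#P-complete,
and Faliszewski and Hemaspaandra~\cite{fh} proved that comparing power indices in
voting games is PP-complete.
Neither result identifies the hard thresholds.

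\section{Guaranteed Recovery Rate}\label{sec:guarantee}

In this section, we determine the lowest possible recovery rate at each coverage.
The first lemma is a finite-population form of the classical subadditivity of
renewal functions.
The rearrangement in its proof is a special case of predictable sampling from an
exchangeable sequence~\cite{kallenberg}.

\begin{Lemma}\label{lem:subadd}
For all $s,t\ge0$, we have $F(s+t)\le F(s)+F(t)$.
\end{Lemma}

\begin{proof}
If $s\ge T$, then $F(s)=1$ and there is nothing to prove. Assume that $s<T$.
For an ordering $\sigma=(\sigma_1,\dots,\sigma_{n-1})$ of $N\setminus\{i\}$, put
\[
 S_k(\sigma)=w_{\sigma_1}+\dots+w_{\sigma_k},\qquad
 R_\sigma(u)=\#\{k\in\{0,\dots,n-1\}\mid S_k(\sigma)\le u\}.
\]
By (D1), the average of $R_\sigma(u)$ over all $\sigma$ is $nF(u)$.

Let $\tau$ be the first index with $S_\tau(\sigma)>s$, so that $R_\sigma(s)=\tau$.
Define
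\[
 \sigma'=(\sigma_{\tau+1},\dots,\sigma_{n-1},\sigma_\tau,\sigma_{\tau-1},\dots,\sigma_1).
\]
We can recover $\tau$, and hence $\sigma$, by reading $\sigma'$ from the right until
the sum of the claims exceeds $s$.
So $\sigma\mapsto\sigma'$ is a bijection.
If $k\ge\tau$ and $S_k(\sigma)\le s+t$, then
$S_{k-\tau}(\sigma')=S_k(\sigma)-S_\tau(\sigma)\le t$.
Hence $R_\sigma(s+t)\le R_\sigma(s)+R_{\sigma'}(t)$.
Averaging over $\sigma$ proves the lemma.
\end{proof}

We combine this with the fact that uniform random variables can be coupled so as to
have a constant sum, which is due to Gaffke and R\"uschendorf~\cite{gr}.

\begin{Lemma}\label{lem:mean}
Let $r\ge2$ be an integer. If $0\le a<b$ and $(a+b)/2\ge T/r$, then
\[
 \int_a^bF(t)\,dt\ge\frac{b-a}{r}.
\]
\end{Lemma}

\begin{proof}
There are random variables $U_1,\dots,U_r$, each uniform on $[0,1]$, whose sum is
always $r/2$.
Indeed, let $U$ be uniform on $[0,1)$ and let $\{\cdot\}$ denote the fractional part.
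For $r=2$ take $(U,1-U)$, and for $r=3$ take $(U,\{U+\frac12\},1-\{2U\})$.
For larger $r$, concatenate such pairs and triples.

Put $t_j=a+(b-a)U_j$. Then $t_1+\dots+t_r=r(a+b)/2\ge T$, and
Lemma~\ref{lem:subadd} gives
\[
 1=F(t_1+\dots+t_r)\le F(t_1)+\dots+F(t_r).
\]
Each term on the right has expectation $\frac1{b-a}\int_a^bF$.
\end{proof}

The next lemma is the main step.
It applies Lemma~\ref{lem:mean} at all the points $T/2,T/3,\dots$ at once.

\begin{Lemma}\label{lem:small}
If $\alpha=E/W<1/2$ and $x\le E$, then
$\displaystyle\frac{\phi_i}{x}\ge\min\Bigl\{\frac{\alpha}{2(1-\alpha)},\frac13\Bigr\}$.
\end{Lemma}

\begin{proof}
Scale the game so that $T=1$, and put $a=E-x\ge0$ and $b=E$.
Then $W-E=1-a$. Hence $a+b<1$ and
\[
 \gamma:=\frac{\alpha}{2(1-\alpha)}=\frac{b}{2(1-a)}.
\]
Moreover,
\[
 \frac{a+b}{2}-\gamma=\frac{a(1-a-b)}{2(1-a)}\ge0 .
\]
If $\gamma>1/3$, the assertion therefore follows from \eqref{eq:phi} and
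Lemma~\ref{lem:mean} with $r=3$.

Assume that $\gamma\le1/3$. Consider the continuous function
\[
 \Psi(t)=\int_a^tF(u)\,du-\frac{(t-a)\,t}{2(1-a)}\qquad(a\le t\le b).
\]
We have $\Psi(a)=0$ and $\Psi(b)=\phi_i-\gamma x$, so it suffices to show that
$\Psi\ge0$.

We first show that reflection about a unit fraction, from right to left, does not
increase $\Psi$.
Let $a\le t'<t\le b$ and $t+t'=2/r$ for an integer $r\ge2$.
By Lemma~\ref{lem:mean},
\begin{equation}\label{eq:reflect}
 \Psi(t)-\Psi(t')\ \ge\ (t-t')\Bigl(\frac1r-\frac{2/r-a}{2(1-a)}\Bigr)
 =(t-t')\,\frac{a(1-2/r)}{2(1-a)}\ \ge\ 0 .
\end{equation}

Now suppose that $\Psi$ takes a negative value, and let $t$ be its smallest minimizer.
Then $t>a$, and the midpoint $c=(a+t)/2$ satisfies $0<c<1/2$.
Let $r\ge2$ be the integer with
\[
 \frac1{r+1}<c\le\frac1r .
\]
If $t>1/r$, then $t'=2/r-t$ lies in $[a,t)$.
By \eqref{eq:reflect} it is a smaller minimizer, which is impossible.
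Hence $a<t\le1/r$.
For $r\ge3$, this gives
\[
 \frac{t}{2(1-a)}\le\frac{1/r}{2(1-1/r)}=\frac1{2(r-1)}\le\frac1{r+1}.
\]
For $r=2$, we have $\frac{t}{2(1-a)}\le\gamma\le\frac13=\frac1{r+1}$ as well.
On the other hand, $c>1/(r+1)$ and Lemma~\ref{lem:mean} give
$\int_a^tF\ge(t-a)/(r+1)$.
Therefore $\Psi(t)\ge0$, a contradiction.
\end{proof}

For a claim that exceeds the estate, convexity is enough.

\begin{Lemma}\label{lem:large}
If $\alpha=E/W<1/2$ and $x\ge E$, then $\phi_i/x\ge2\alpha^2$.
\end{Lemma}

\begin{proof}
Here $\phi_i=\Exp[(E-X)^+]$.
Suppose that $E\le T$. By (D2) and Jensen's inequality,
\[
 \phi_i\ge\int_0^1(E-pT)^+\,dp=\frac{E^2}{2T}.
\]
Since $xT\le W^2/4$, we obtain $\phi_i/x\ge2\alpha^2$.
Suppose that $E>T$. Then $\phi_i=E-T/2$ and $x>W-E$, so
\[
 \frac{\phi_i}{x}=\frac12-\frac{W/2-E}{x}\ge\frac12-\frac{W/2-E}{W-E}
 =\frac{\alpha}{2(1-\alpha)}\ge2\alpha^2 .
\]
The last inequality is $4\alpha(1-\alpha)\le1$.
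\end{proof}

For a rational $\alpha\in(0,1)$, let $g(\alpha)$ be the infimum of $\phi_i/w_i$ over
all players of all bankruptcy games with coverage $\alpha$.
Let $h(\alpha)$ be the same infimum over truncated games.

\begin{Theorem}\label{thm:main}
For every rational $\alpha\in(0,1)$,
\[
 g(\alpha)=\begin{cases}
 2\alpha^2&(\alpha<1/\sqrt6),\\[2pt]
 1/3&(1/\sqrt6<\alpha<1/2),\\[2pt]
 1/2&(\alpha\ge1/2),
 \end{cases}
 \qquad
 h(\alpha)=\begin{cases}
 \dfrac{\alpha}{2(1-\alpha)}&(\alpha\le2/5),\\[8pt]
 1/3&(2/5<\alpha<1/2),\\[2pt]
 1/2&(\alpha\ge1/2).
 \end{cases}
\]
\end{Theorem}

\begin{proof}
For $\alpha\ge1/2$, the lower bounds are in Lemma~\ref{lem:dual}.
For $\alpha<1/2$, they follow from Lemmas~\ref{lem:small} and~\ref{lem:large},
since $\alpha/(2(1-\alpha))\ge2\alpha^2$.
We give matching examples with $W=1$ and $E=\alpha$.

Let $\alpha\ge1/2$. The claims $(\alpha,1-\alpha)$ form a truncated game in which
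player~$2$ has rate $1/2$.

Let $\alpha<1/2$. With the claims $(\alpha,\alpha,1-2\alpha)$, player~$3$ is paid
only on arriving first, and so has rate at most $1/3$.
This game is truncated when $\alpha\ge1/3$.

Again let $\alpha<1/2$. Take $x\in\{\alpha,1/2\}$, and divide $T=1-x$ into $k$ equal
claims.
Then $x\ge E$, $T\ge E$, and $X$ is uniform on $\{0,T/k,\dots,T\}$.
Hence $\phi_i\to E^2/(2T)$ as $k\to\infty$.
For $x=1/2$, the rate tends to $2\alpha^2$.
For $x=\alpha$, the rate tends to $\alpha/(2(1-\alpha))$, and the game is truncated
for large $k$.
\end{proof}

Lemma~\ref{lem:dual}(1) turns the infimum into a supremum.

\begin{Cor}
In every game with coverage $\alpha$, we have
$g(\alpha)\le\phi_i/w_i\le1-g(1-\alpha)$.
Neither bound can be improved for any rational $\alpha\in(0,1)$.
\end{Cor}

\section{Relation to the Proportional Rule}\label{sec:prop}

The proportional rule pays $\alpha w_i$ to player $i$.
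In this section, we compare this amount with $\phi_i$.
The upper bound in the first theorem is analogous to Lorden's bound on the
overshoot of a renewal process~\cite{lorden}.

\begin{Theorem}\label{thm:two}
In every truncated game with coverage $\alpha$,
\[
 \tfrac12\,\alpha w_i\le\phi_i\le2\,\alpha w_i\qquad(\forall i\in N).
\]
Neither of the constants $1/2$ and $2$ can be improved.
\end{Theorem}

\begin{proof}
Theorem~\ref{thm:main} gives $h(\alpha)\ge\alpha/2$, and $h(\alpha)/\alpha\to1/2$ as
$\alpha\to0$. This proves the lower bound and its sharpness.

For the upper bound, raise the claim of $i$ to $E$ and call the new vector $\vw'$.
This does not change $X$.
Put $Y_j(\pi)=w'(\Prec(\pi,j)\cup\{j\})$.
The players with $Y_j\le2E$ form an initial segment of $\pi$, so their claims add up
to at most $2E$.

For $j\ne i$, let $\pi'$ be obtained from $\pi$ by exchanging $i$ and $j$.
Since $w'_j\le w'_i$, we have $Y_j(\pi')\le Y_i(\pi)=X+E$.
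Hence $\Pr[Y_j\le2E]\ge F(E)$ for every $j\in N$, and
\[
 (T+E)F(E)\le\sum_{j\in N}w'_j\Pr[Y_j\le2E]\le2E .
\]
By \eqref{eq:phi} and $x\le E$, we obtain $\phi_i/x\le F(E)\le2E/W$.

For sharpness, take $0<x<1$, $E=1+x$, and $k\ge2$ other claims equal to $1$.
The rate is $2/(k+1)$ and the coverage is $(1+x)/(k+x)$.
Their ratio tends to $2$ as $x\to0$ and $k\to\infty$.
\end{proof}

For $\alpha<2/5$, the rates near $h(\alpha)$ in our examples belong to a creditor
who claims the whole estate.
For a small creditor, the worst case is instead a step function of the coverage.

\begin{Theorem}\label{thm:step}
Let $r\ge2$ be an integer. Fix $x$, $T$ and $E$ such that $x\le E$ and
\[
 \frac Tr+\frac x2\le E\le\frac{T}{r-1}.
\]
Over all ways of dividing $T$ into claims of other players, the minimum of $\phi_i$
is $x/r$.
In particular, if $1/r<\alpha<1/(r-1)$ and $x/W$ is sufficiently small in terms of
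$\alpha$, the lowest recovery rate is exactly $1/r$.
\end{Theorem}

\begin{proof}
Lemma~\ref{lem:mean}, applied to $[E-x,E]$, gives $\phi_i\ge x/r$.
Now divide $T$ into $r-1$ equal claims.
Then player $i$ receives $x$ on arriving first and nothing otherwise, so
$\phi_i=x/r$.
\end{proof}

A creditor of any size can reach the same step function by splitting the claim.

\begin{Theorem}\label{thm:split}
There is a sequence $\eta_k\to0$ with the following properties.
Let $\alpha\in(0,1)$ be rational and put $r=\lceil1/\alpha\rceil$.

\noindent
{\rm(1)} In any game with coverage $\alpha$, if a claim $y$ is split into $k$ equal
claims, the parts together receive at least $(1/r-\eta_k)\,y$.

\noindent
{\rm(2)} There is a game with coverage $\alpha$ and a claim $y$ in it such that,
however this claim is split, the parts together receive at most $y/r$.
\end{Theorem}

\begin{proof}
(1) Let $i$ be one of the parts, so that $x=y/k$.
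Since $rE\ge T$, Lemma~\ref{lem:subadd} gives $F(E)\ge1/r$.
By \eqref{eq:phi},
\[
 \phi_i/x\ge F(E-x)\ge1/r-\Pr[E-x<X\le E].
\]
In (D2), condition on $p$ and on the choices for all players that are not parts.
The event $E-x<X\le E$ then allows at most one value for the number of parts that
precede $i$. So its probability is at most
\[
 \eta_k:=\int_0^1\max_{j}\binom{k-1}{j}p^j(1-p)^{k-1-j}\,dp .
\]
The integrand is at most $1$ and tends to $0$ for each $p\in(0,1)$.
Hence $\eta_k\to0$.

(2) Take $r-1$ claims equal to $E$ and one claim $y=W-(r-1)E>0$.
A part of $y$ is paid only if it precedes all the $r-1$ large claims, which happens
with probability $1/r$.
\end{proof}

At coverage $1/2$, every creditor receives the proportional award.
Theorem~\ref{thm:split} shows what remains of this at other coverages.
Splitting secures the proportional award in the limit, in all games with coverage
$\alpha$, if and only if $\alpha\in\{1/2,1/3,1/4,\dots\}$.

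\section{Hardness Result}\label{sec:hard}

In this section, we classify the following problem, in which $\alpha,\rho\in(0,1)$
are fixed rational numbers.
All reductions are polynomial-time many-one reductions.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Problem $\SHP(\alpha,\rho)$}\\
\textbf{Instance:} Positive integers $E,w_1,\dots,w_n$, written in binary, with
$\alpha W\le E<W$.\\
\textbf{Question:} Does the Shapley value of $\BG[E;\vw]$ satisfy
$\phi_n<\rho\,w_n$?
}}
\end{center}

Yamazaki and Matsui~\cite[Theorem 3.3]{ym} proved that it is NP-complete to decide
whether $\phi_n<1/2$ when $w_n=1$, the other claims are even integers, and
$E=\lfloor W/2\rfloor$.

For PP-hardness we start from the next problem, where $\#\Phi$ denotes the number of
satisfying assignments of $\Phi$.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{Problem COUNT}\\
\textbf{Instance:} A 3-CNF formula $\Phi$ and an integer $K$, written in binary.\\
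\textbf{Question:} Is $\#\Phi<K$?
}}
\end{center}

This problem is PP-complete.
Indeed, majority satisfiability is PP-complete and PP is closed under
complement~\cite{gill}, and the usual conversion to 3-CNF preserves the number of
satisfying assignments.

The first lemma expresses $\#\Phi$ through one expectation of a rectified linear
function.
It uses the positional encoding familiar from the hardness of subset sum.
The additional point is that all the unwanted terms can be computed.

\begin{Lemma}\label{lem:gadget}
Fix a nonzero polynomial $Q$ with rational coefficients that is nonnegative on $[0,1]$.
From a 3-CNF formula $\Phi$, one can compute in polynomial time positive integers
$z_1,\dots,z_m$, an integer $t$, and rational numbers $A$ and $B>0$ such that
\[
 \int_0^1Q(p)\,\Exp_p\bigl[(t-Y)^+\bigr]\,dp=A+B\cdot\#\Phi .
\]
Here $Y$ is the sum of a random subset of $z_1,\dots,z_m$, each taken independently
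with probability~$p$.
\end{Lemma}

\begin{proof}
Let $\Phi$ have variables $y_1,\dots,y_\nu$ and $\mu$ clauses of three literals each.
The number $f_j(y)\in\{0,1,2,3\}$ of false literals in clause $j$ is an affine
function of $y$.
Give clause $j$ four new bits $u_j=(u_{j0},u_{j1},u_{j2},u_{j3})$.
List all the bits of $y,u_1,\dots,u_\mu$ as $b_1,\dots,b_d$, and give each $b_l$ a
partner bit $b'_l$.
All $m=2d$ bits are independent and equal to $1$ with probability $p$.
Put $q=d+\mu+1$ and define the affine forms
\begin{align*}
 L_l&=1-b_l-b'_l&&(1\le l\le d),\\
 L_{d+j}&=f_j(y)+3-\sum_{k=0}^3(k+3)\,u_{jk}&&(1\le j\le\mu),\\
 L_q&=1-\sum_{j=1}^{\mu}u_{j3}.
\end{align*}
Any two of the numbers $3,4,5,6$ add up to more than $6$.
Hence $L_{d+j}=0$ if and only if $u_j$ is the unit vector with its $1$ in position
$f_j(y)$.

Let $D=\mu+16$ and $L=\sum_{l=1}^qD^{q-l}L_l$.
The coefficients and the values of each $L_l$ are integers of absolute value at most
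$D-1$.
So $L$ has the sign of the first nonzero $L_l$.
For the same reason, the coefficients of $b_l$ and $b'_l$ in $L$ are negative.
Thus $L=t-Y$ for suitable integers $t$ and $z_1,\dots,z_m>0$.

Let $G_l$ be the event that $L_1=\dots=L_{l-1}=0$ and $L_l>0$. Then
\[
 \Exp_p[L^+]=\sum_{l=1}^{q}\Exp_p[\ind_{G_l}L].
\]
The points of $G_q$ correspond bijectively to the satisfying assignments of $\Phi$.
Each has $L=1$ and probability $(p(1-p))^d$.
So the last term equals $(p(1-p))^d\cdot\#\Phi$.

Each of the other terms is a polynomial in $p$ that can be computed in polynomial time.
As $L$ is affine, it suffices to compute the probability of $G_l$, both alone and with
one bit required to be $1$.
\begin{itemize}
\item Let $l\le d$. Then $G_l$ is an intersection of conditions on separate pairs
$(b_k,b'_k)$. These pairs are independent, so both probabilities are explicit products.
\item Let $l=d+j$ with $1\le j\le\mu$. Every point with $L_1=\dots=L_{l-1}=0$ has
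probability $(p(1-p))^d$.
These points are parametrized by the free bits $y,u_j,\dots,u_\mu$, and each of the
$2d$ bits is a function of at most three free bits.
The condition $L_l>0$ involves at most seven free bits.
So both counts are found by enumerating at most ten bits.
\end{itemize}
We take $A=\int_0^1Q(p)\sum_{l<q}\Exp_p[\ind_{G_l}L]\,dp$ and
$B=\int_0^1Q(p)(p(1-p))^d\,dp>0$.
\end{proof}

We shall attach the numbers $z_1,\dots,z_m$, scaled down, to a fixed game whose
recovery rate is exactly $\rho$.
From now on $i=n$, and a \emph{subset sum} means a number $w(S)$ with
$S\subseteq N\setminus\{n\}$.

\begin{Definition}
A game $\BG[E;\vw]$ is a \emph{seed} for $(\alpha,\rho)$ if
\begin{itemize}
\item[(S1)] $E>\alpha W$ and $\phi_n=\rho x$;
\item[(S2)] $E$ is a subset sum, $E-x$ is not a subset sum, and some subset sum lies
strictly between them.
\end{itemize}
\end{Definition}

\begin{Lemma}\label{lem:reduction}
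If $(\alpha,\rho)$ has a seed, then $\SHP(\alpha,\rho)$ is PP-hard.
\end{Lemma}

\begin{proof}
Fix a seed, and let $X$ refer to it.
Choose a rational $\eta>0$ smaller than the distance from $E-x$ to every subset sum,
and smaller than the distance from $E$ to every other subset sum.
In particular, $\eta<x$.
Take $\eta$ so small that $\alpha W<E<W$ remains true when $E$ and $W$ each change by
less than $\eta$.

Given $(\Phi,K)$, apply Lemma~\ref{lem:gadget} with $Q(p)=\Pr_p[X=E]$, which is nonzero
by (S2). Put $Z=z_1+\dots+z_m$.
Form a new game by adding $m$ players with claims $\lambda z_1,\dots,\lambda z_m$,
changing the estate to $E+\lambda t$, and changing the claim $x$ to $x+\lambda\xi$.
The rational number $\xi$ is specified below, and we then set
\[
 \lambda=\frac{\eta}{1+|t|+Z+|\xi|}.
\]
The new game has coverage between $\alpha$ and $1$.

By (D2), the claims preceding our player now add up to $X+\lambda Y$, where $X$ and $Y$
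are independent given $p$.
By the choice of $\eta$ and $\lambda$, the player is paid
\[
 \begin{cases}
 x+\lambda\xi&(X<E-x),\\
 E-X+\lambda(t-Y)&(E-x<X<E),\\
 \lambda(t-Y)^+&(X=E),\\
 0&(X>E).
 \end{cases}
\]
The case $X=E-x$ does not occur. Define
\[
 C=\int_0^1\Pr\nolimits_p[E-x<X<E]\,(t-pZ)\,dp,\qquad
 \kappa=\rho-\Pr[X<E-x].
\]
By (S1) and (S2), $\kappa x=\Exp[(E-X)\ind_{\{E-x<X<E\}}]>0$.
The new award $\phi'$ of our player satisfies
\[
 \phi'-\rho(x+\lambda\xi)=\lambda\,(C+A+B\cdot\#\Phi-\kappa\xi).
\]
We choose $\xi=\bigl(C+A+B(K-\frac12)\bigr)/\kappa$.
The right side becomes $\lambda B(\#\Phi-K+\frac12)$, which is negative if and only if
$\#\Phi<K$.

The seed is fixed, so all these numbers can be computed in polynomial time.
Clearing denominators and numbering our player last gives an instance of
$\SHP(\alpha,\rho)$.
\end{proof}

\begin{Lemma}\label{lem:seed}
If $\rho>g(\alpha)$ and $\rho\ne1/2$, then $(\alpha,\rho)$ has a seed.
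\end{Lemma}

\begin{proof}
By Theorem~\ref{thm:main}, at least one of the following four cases applies.
In Cases 2--4, $\Lambda$ is a sufficiently large integer.

\medskip\noindent
\underline{Case 1}: $2\alpha^2<\rho<1/2$.
Let the other players have $k$ claims equal to $1$, and put
\[
 E=\lfloor\sqrt{2\rho}\,k\rfloor,\qquad x=\frac{E(E+1)}{2\rho(k+1)} .
\]
As $k\to\infty$, we have $x/k\to1$, $E/k\to\sqrt{2\rho}<1$ and
$E/W\to\sqrt{\rho/2}>\alpha$.
So for large $k$, we have $1\le E<\min\{k,x\}$ and $E>\alpha W$.
Since $X$ is uniform on $\{0,\dots,k\}$, we get $\phi_n=E(E+1)/(2(k+1))=\rho x$.
Condition (S2) holds because $E-x<0<E$ and both $0$ and $E$ are subset sums.

\medskip\noindent
\underline{Case 2}: $1/3<\rho<1/2$ and $\alpha<1/2$.
Put $s=6\rho-2\in(0,1)$.
Let $x=1$ and $E=\Lambda$, and let the other claims be $\Lambda-s$ and $\Lambda$.
The subset sums $0,\Lambda-s,\Lambda,2\Lambda-s$ have probabilities
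$\frac13,\frac16,\frac16,\frac13$.
Hence $\phi_n=\frac13+\frac s6=\rho$, and (S2) holds.
The coverage tends to $1/2$ as $\Lambda\to\infty$.

\medskip\noindent
\underline{Case 3}: $1/2<\rho<2/3$.
Let $x=1/(6\rho-3)>1$ and $E=\Lambda+1$, and let the other claims be $1$ and $\Lambda$.
The subset sums $0,1,\Lambda,\Lambda+1$ have probabilities
$\frac13,\frac16,\frac16,\frac13$, and $1<E-x<\Lambda$.
Hence $\phi_n=\frac x2+\frac16=\rho x$, and (S2) holds.
The coverage tends to $1$.

\medskip\noindent
\underline{Case 4}: $2/3\le\rho<1$.
Choose $n\ge5$ with $\frac1{n-1}<1-\rho\le\frac1{n-2}$, and put
\[
 s=\frac{n(n-1)}2\Bigl(1-\rho-\frac1{n-1}\Bigr),\qquad
 \text{so that}\quad 0<s\le\frac{n}{2(n-2)}<1 .
\]
Let $x=1$ and $E=W-2$, and let the other claims be $1$, $2-s$, $2-s$, and $n-4$ copies
of $\Lambda$.
With the same claims and estate $2$, player $n$ would receive
\[
 \frac1n+\frac{1+2s}{n(n-1)}=1-\rho .
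\]
Hence $\phi_n=\rho$ by Lemma~\ref{lem:dual}(1).
The numbers $1$ and $2-s$ are subset sums, and $2$ is not.
Taking complements gives (S2), since $E=T-1$ and $E-x=T-2$.
The coverage tends to $1$.
\end{proof}

\begin{Theorem}\label{thm:tri}
Let $\alpha,\rho\in(0,1)$ be rational numbers.

\noindent
{\rm(1)} If $\rho\le g(\alpha)$, every instance of $\SHP(\alpha,\rho)$ has the answer No.

\noindent
{\rm(2)} If $\rho=1/2$ and $\alpha<1/2$, then $\SHP(\alpha,\rho)$ is NP-complete.

\noindent
{\rm(3)} In all other cases, $\SHP(\alpha,\rho)$ is PP-complete.
\end{Theorem}

\begin{proof}
(1) This follows from Theorem~\ref{thm:main}, since $g$ is non-decreasing.

(2) The argument is that of~\cite{ym}.
If $E\ge W/2$, the answer is No.
If $E<W/2$, Lemma~\ref{lem:dual}(2) shows that $\phi_n<x/2$ if and only if some
permutation satisfies $P_E(X)+P_E(T-X)<x$.
So the problem is in NP.
The hard instances of~\cite[Theorem 3.3]{ym} satisfy $E\ge\alpha W$ as soon as
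$W\ge1/(1-2\alpha)$, which excludes only finitely many of them.

(3) Here $\rho>g(\alpha)$ and $\rho\ne1/2$.
So Lemmas~\ref{lem:reduction} and~\ref{lem:seed} give PP-hardness.
Multiplied by $n!$ and by the denominator of $\rho$, the number $\rho w_n-\phi_n$ is a
sum over all permutations of integers computable in polynomial time.
It is therefore a GapP function of the instance, and deciding whether such a function
is positive is in PP~\cite{ffk}.
\end{proof}

\section{Monte Carlo Method}\label{sec:mc}

In this section, we apply Theorem~\ref{thm:two} to the sampling method of Mann and
Shapley~\cite{mann}, in the form used in~\cite{ym}.
The method draws $M$ independent random permutations and returns the average marginal
contribution $\phi_i^A$ of each player.
For relative error $\varepsilon$ and failure probability $\delta$ for one player,
the sample size in~\cite{ym} is $n^2\ln(2/\delta)/(2\varepsilon^2)$.
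It is shown there that the dependence on $n$ disappears when $E\ge W/2$.
In fact it disappears at every fixed coverage.

\begin{Cor}
Let $\varepsilon,\delta\in(0,1)$ and $\beta=\min\{n,W/E\}$.

\noindent
{\rm(1)} If $M\ge6\beta\ln(2/\delta)/\varepsilon^2$, then each player $i$ satisfies
$\Pr[\,|\phi^A_i-\phi_i|\le\varepsilon\phi_i\,]\ge1-\delta$.

\noindent
{\rm(2)} If $M\ge6\beta\ln(2n/\delta)/\varepsilon^2$, then with probability at least
$1-\delta$ the inequality $|\phi^A_i-\phi_i|\le\varepsilon\phi_i$ holds for all players.
\end{Cor}

\begin{proof}
Truncate the claims. This leaves the characteristic function unchanged, and the new
coverage is at least $1/\beta$.
A marginal contribution of $i$, divided by $\min\{w_i,E\}$, lies in $[0,1]$.
By Theorem~\ref{thm:two}, its mean $\theta$ is at least $1/(2\beta)$.
The multiplicative Chernoff bound~\cite[Theorem 1.1]{dp} gives
\[
 \Pr[\,|\phi^A_i-\phi_i|>\varepsilon\phi_i\,]\le2\exp(-M\theta\varepsilon^2/3).
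\]
This proves (1), and a union bound proves (2).
\end{proof}

The bound with $n$ in place of $\beta$ needs only the Chernoff bound and the securement
property. It is the bound with $W/E$ that uses our guarantee.

\section{Conclusion}

We have studied the recovery rate under the Shapley value as a function of the coverage
$\alpha$, with the following results.
\begin{enumerate}
\item
Below half coverage, the guaranteed rate is exactly $\min\{2\alpha^2,1/3\}$ in general
games and $\min\{\alpha/(2-2\alpha),1/3\}$ in truncated games.
Both functions jump from $1/3$ to $1/2$ at $\alpha=1/2$.
\item
In truncated games, the Shapley value is within a sharp factor two of the proportional
rule. In general games, the rate that splitting secures in the limit is
$1/\lceil1/\alpha\rceil$.
\item
On games with coverage at least $\alpha$, comparing a recovery rate with a fixed
rational threshold above the guarantee is PP-complete, except at the threshold $1/2$.
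The NP-completeness found in~\cite{ym} is thus confined to that threshold,
unless $\mathrm{NP}=\mathrm{PP}$.
\item
For a given player and accuracy, the number of samples needed by the Monte Carlo method
is bounded in terms of the coverage alone.
\end{enumerate}

\subsection*{Future Work}
Theorem~\ref{thm:main} takes the worst case over the size of the player's own claim.
For a prescribed triple $(x,T,E)$, Theorem~\ref{thm:step} gives the minimum award in a
range of parameters, and we have not determined it in general.
It would also be interesting to find the exact guarantee when both the coverage and the
number of players are fixed.

\begin{thebibliography}{99}

\bibitem{aumann} R.~J. Aumann and M. Maschler.
Game theoretic analysis of a bankruptcy problem from the Talmud.
\emph{Journal of Economic Theory} 36 (1985), 195--213.

\bibitem{aziz} H. Aziz.
Computation of the random arrival rule for bankruptcy problems.
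\emph{Operations Research Letters} 41 (2013), 499--502.

\bibitem{chun} Y. Chun and W. Thomson.
Convergence under replication of rules to adjudicate conflicting claims.
\emph{Games and Economic Behavior} 50 (2005), 129--142.

\bibitem{dp} D.~P. Dubhashi and A. Panconesi.
\emph{Concentration of Measure for the Analysis of Randomized Algorithms}.
Cambridge University Press, 2009.

\bibitem{fh} P. Faliszewski and L. Hemaspaandra.
The complexity of power-index comparison.
\emph{Theoretical Computer Science} 410 (2009), 101--107.

\bibitem{ffk} S. Fenner, L. Fortnow and S. Kurtz.
Gap-definable counting classes.
\emph{Journal of Computer and System Sciences} 48 (1994), 116--148.

\bibitem{gr} N. Gaffke and L. R\"uschendorf.
On a class of extremal problems in statistics.
\emph{Mathematische Operationsforschung und Statistik, Series Optimization} 12 (1981),
123--135.

\bibitem{gafni} Y. Gafni, R. Lavi and M. Tennenholtz.
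Worst-case bounds on power vs.\ proportion in weighted voting games with application to
false-name manipulation. arXiv:2108.09216, 2021.

\bibitem{gill} J. Gill.
Computational complexity of probabilistic Turing machines.
\emph{SIAM Journal on Computing} 6 (1977), 675--695.

\bibitem{kallenberg} O. Kallenberg.
Spreading and predictable sampling in exchangeable sequences and processes.
\emph{Annals of Probability} 16 (1988), 508--534.

\bibitem{lorden} G. Lorden.
On excess over the boundary.
\emph{Annals of Mathematical Statistics} 41 (1970), 520--527.

\bibitem{mann} I. Mann and L.~S. Shapley.
Values of large games, IV: Evaluating the electoral college by Montecarlo techniques.
RAND Memorandum RM-2651, 1960.

\bibitem{mtv} J.~D. Moreno-Ternero and A. Villar.
The Talmud rule and the securement of agents' awards.
\emph{Mathematical Social Sciences} 47 (2004), 245--257.

\bibitem{neyman} A. Neyman.
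Renewal theory for sampling without replacement.
\emph{Annals of Probability} 10 (1982), 464--481.

\bibitem{oneill} B. O'Neill.
A problem of rights arbitration from the Talmud.
\emph{Mathematical Social Sciences} 2 (1982), 345--371.

\bibitem{owen} G. Owen.
Multilinear extensions of games.
\emph{Management Science} 18 (1972), P64--P79.

\bibitem{shapley} L.~S. Shapley.
A value for $n$-person games.
In \emph{Contributions to the Theory of Games II}, Princeton University Press, 1953,
307--317.

\bibitem{thomson} W. Thomson.
Axiomatic and game-theoretic analysis of bankruptcy and taxation problems: an update.
\emph{Mathematical Social Sciences} 74 (2015), 41--59.

\bibitem{ym} S. Yamazaki and T. Matsui.
On computing the Shapley value in bankruptcy games: illustrated by rectified linear
function games. arXiv:2511.22208, 2025.

\end{thebibliography}

\end{document}
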